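\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PL}{P--{\L}}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}
\title{Linear Convergence without Lipschitz Gradients for Distributed Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how $n$ networked agents can minimize the average of their private nonconvex costs. Known linear rates under the Polyak--{\L}ojasiewicz condition assume Lipschitz continuous local gradients, although centralized gradient descent needs only an upper bound on curvature. We prove that an upper bound suffices for the distributed problem as well. The local costs may have unbounded negative curvature or concave kinks, the bound may be relative to a Bregman kernel, and the network may be directed and time-varying. Our first-order algorithm is gradient tracking in which all agents adopt the tracker that predicts the largest decrease. Its stepsize and contraction factor can be taken arbitrarily close to the classical centralized ones, and it does not use the Polyak--{\L}ojasiewicz constant. Let $\kappa$ be the one-sided condition number and $\chi$ the condition number of the network. The algorithm needs $\cO(\kappa\sqrt{\chi}\ln n\ln(1/\epsilon))$ communication rounds on fixed undirected graphs and $\cO(\kappa\chi\ln n\ln(1/\epsilon))$ on time-varying ones. Both bounds are optimal among zero-respecting algorithms, including the factor $\ln n$. In the Euclidean case, a randomized zeroth-order version also converges linearly.
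\end{abstract}

\section{Introduction}
In distributed optimization, agents that hold private costs look for a common minimizer by talking to their neighbors. For smooth strongly convex costs, linear convergence is obtained by EXTRA \cite{extra} and by gradient tracking \cite{diging,quli}, and the optimal dependence on a fixed network is known \cite{scaman}.

Strong convexity can be replaced by the Polyak--{\L}ojasiewicz (\PL) condition \cite{polyak,karimi}. Yi, Zhang, Yang, Chai, and Johansson \cite[Theorem~2]{yi} proved that a primal--dual algorithm converges linearly on a fixed undirected graph if every local gradient is $L_f$-Lipschitz and the global cost satisfies the \PL{} condition with a constant $\nu$, which need not be known. Related results for other algorithms appear in \cite{xin,suda,yuan}. The dependence on the parameters has since been sharpened. Building on the centralized lower bound of \cite{yue}, Bai, Liu, and Luo \cite{bai} showed that $\Omega((L_f/\nu)\sqrt\chi\ln(1/\epsilon))$ rounds are necessary and that $\ln n$ times as many suffice, with $L_f$ understood in the mean-square sense. In \cite{luo}, $L_f$ is replaced, up to logarithms, by the Lipschitz constant of the global gradient. Zeroth-order algorithms with linear rates are given in \cite{yi,tang}.

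All these results bound curvature from both sides. The centralized proof uses only the upper bound
\begin{align}\label{eq:intro}
f(y)\le f(x)+\nabla f(x)^\top(y-x)+\frac L2\|y-x\|^2,
\end{align}
and the squared distance may even be replaced by a Bregman divergence \cite{bbt,lfn,bbctw}. The difference matters. Clustering losses, truncated losses, and squared distances to nonconvex sets satisfy a bound of the form \eqref{eq:intro} but are not differentiable. Polynomial losses of degree above two satisfy only the Bregman version. Distributed analyses use Lipschitz continuity to bound the tracking error by the movement of the iterates, and this step fails when a tiny movement can change a local gradient by a large amount.

Some work goes beyond Lipschitz gradients. Incremental majorization methods \cite{mairal} have been extended to relatively smooth costs \cite{latafat}, but they maintain an exact sum in one place. The difference-of-convex method of \cite{khatana} first smooths the costs by Moreau envelopes. The closest work on networks that we know of is \cite{qiu}, which analyzes mirror-descent gradient tracking for kernels whose Hessians satisfy a relative uniform continuity condition. We are not aware of a linear rate for a gossip-based method under an upper curvature bound alone.

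This paper removes the Lipschitz assumption from the theorem of \cite{yi} and from the sharper results that followed it. The contributions are as follows; see also TABLE~\ref{tab}.
\begin{itemize}
\item We give a deterministic first-order algorithm that needs only a Bregman version of \eqref{eq:intro}, with no second-order condition on the kernel. It has the rate $\cO(1/T)$ in general (Theorem~\ref{thm:sub}) and a linear rate under the \PL{} condition (Theorem~\ref{thm:lin}), also on directed time-varying networks. Negative curvature does not enter the bounds, even logarithmically.
\item In the Euclidean case, we obtain a linear rate from $p+1$ function values per agent and iteration, where $p$ is the dimension (Theorem~\ref{thm:zo}).
\item We prove matching lower bounds for fixed and for time-varying undirected networks (Theorem~\ref{thm:low}).
\end{itemize}
The analysis never bounds the norm of the tracking error. It treats this error as the slope of an affine function, and shows that this function is dominated everywhere by the slack in certain upper models of the global cost.

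\begin{table}[t]
\caption{Linear convergence under the \PL{} condition. Here $L$ bounds the local curvatures from above only, so $L\le L_f$.}
\label{tab}
\centering\scriptsize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|l|l}
\hline
Reference&Local costs&Network&Communication rounds\\\hline
\cite{yi}&Lipschitz gradients&Fixed, undirected&Linear rate\\\hline
\cite{bai}&Mean-square Lipschitz gradients&Fixed, undirected&$\cO(\frac{L_f}{\nu}\sqrt\chi\ln n\ln\frac1\epsilon)$\\\hline
\cite{luo}&Mean-square Lipschitz gradients&Fixed, undirected&$\tilde\cO(\frac{\mathrm{Lip}(\nabla f)}{\nu}\sqrt\chi\ln\frac1\epsilon)$\\\hline
This paper&Upper curvature bound,&Fixed, undirected&$\Theta(\frac{L}{\nu}\sqrt\chi\ln n\ln\frac1\epsilon)$\\
&possibly nondifferentiable&Time-varying, undirected&$\Theta(\frac{L}{\nu}\chi\ln n\ln\frac1\epsilon)$\\
&&Time-varying, directed&Linear rate\\\hline
\end{tabular}
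\end{table}

Section~\ref{sec:pre} collects definitions and Section~\ref{sec:prob} states the problem. The two algorithms are treated in Sections~\ref{sec:fo} and \ref{sec:zo}, the lower bounds in Section~\ref{sec:low}, and Section~\ref{sec:con} concludes. The appendix contains the proofs.

\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, and $\mathbf e_l$ for the $l$-th coordinate vector. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. Inequalities between functions hold pointwise. Constants hidden by $\cO$, $\Omega$, and $\Theta$ in complexity bounds are absolute, and $\tilde\cO$ also hides logarithms.

\section{Preliminaries}\label{sec:pre}
\subsection{Graphs and Mixing Matrices}
In each communication round, $n\ge2$ agents are linked by a directed graph on $[n]$, which may depend on the round.

\begin{definition}
Let $\rho\in(0,1)$. A matrix $P\in\R^{n\times n}$ is $\rho$-mixing if $\one^\top P=\one^\top$ and there is a positive probability vector $\pi$ with $|P_{ij}-\pi_i|\le\rho\pi_i$ for all $i,j$. A network mixes to accuracy $\rho$ in $\tau$ rounds if, in any $\tau$ consecutive rounds, the agents can replace given vectors $u_i$ by $\sum_jP_{ij}u_j$ by broadcasting one vector per round and forming linear combinations. Here $P$ is $\rho$-mixing and may depend on the rounds used.
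\end{definition}

Such a matrix has positive entries. Hence any $\tau$ consecutive rounds also suffice to relay a message from each agent to every other one. The following bounds are standard.

\begin{lemma}\label{lem:mix}
A network mixes to accuracy $\rho$ in $\tau$ rounds in each of these cases.
\begin{enumerate}
\item[(i)] The graph is fixed, undirected, and connected, the nonzero eigenvalues of its weighted Laplacian lie in a known interval $[\lambda/\chi,\lambda]$, and $\tau=\lceil\frac12\sqrt\chi\ln(2n/\rho)\rceil$.
\item[(ii)] The graph varies, each graph is as in (i) with the same interval, and $\tau=\lceil\chi\ln(n/\rho)\rceil$.
\item[(iii)] The graphs are directed, their union over any $Q$ consecutive rounds is strongly connected, agents know their out-degrees, and $\tau$ is large enough in terms of $n$, $Q$, and $\rho$.
\end{enumerate}
\end{lemma}

\subsection{Upper Smooth Functions}
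Let $\mathbb X\subseteq\R^p$ be open and convex. A \emph{kernel} is a differentiable convex function $\varphi:\mathbb X\to\R$ whose gradient is a bijection onto $\R^p$. Its Bregman divergence is
\[
D(y,x)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^\top(y-x)\ge0.
\]
The \emph{Euclidean case} is $\mathbb X=\R^p$ and $\varphi=\frac12\|\cdot\|^2$. Other kernels are $\frac12\|x\|^2+\frac1m\|x\|^m$ with $m\ge2$, and $\sum_lx_l\ln x_l$ on the positive orthant.

\begin{definition}
A function $f:\mathbb X\to\R$ is upper smooth with constant $L\ge0$ and slope $g:\mathbb X\to\R^p$ if
\begin{align}\label{eq:upper}
f(y)\le f(x)+g(x)^\top(y-x)+LD(y,x),\quad\forall x,y\in\mathbb X.
\end{align}
\end{definition}

Wherever $f$ is differentiable, $g=\nabla f$. Property \eqref{eq:upper} is preserved by adding a concave function and by taking an attained pointwise minimum. Every polynomial of degree at most $m$ has it for the kernel $\frac12\|x\|^2+\frac1m\|x\|^m$ \cite{lfn}. In the Euclidean case, an $L_f$-Lipschitz gradient implies \eqref{eq:upper} with $L=L_f$. In that case, if $f^*=\inf f$ is finite, minimizing over $y$ also gives
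\begin{align}\label{eq:gradbound}
\|g(x)\|^2\le2L(f(x)-f^*).
\end{align}

\subsection{Polyak--{\L}ojasiewicz Condition}
Fix a stepsize $\eta>0$. For $x\in\mathbb X$ and $u\in\R^p$, define the step $S(x,u)\in\mathbb X$ by $\nabla\varphi(S(x,u))=\nabla\varphi(x)-\eta u$. Expanding the definitions gives
\begin{align}\label{eq:three}
D(y,x)+\eta u^\top(y-x)=D(y,S(x,u))-D(x,S(x,u)).
\end{align}
The \emph{predicted decrease} of this step is therefore
\begin{align}\label{eq:Pi}
\Pi(x,u):=\max_{y\in\mathbb X}\Big\{u^\top(x-y)-\frac1\eta D(y,x)\Big\}=\frac1\eta D(x,S(x,u)).
\end{align}
It is nonnegative and convex in $u$. In the Euclidean case, $S(x,u)=x-\eta u$ and $\Pi(x,u)=\frac\eta2\|u\|^2$.

\begin{definition}
A function $f$ with slope $g$ satisfies the \PL{} condition with constant $\nu>0$, at stepsize $\eta$, if
\begin{align}\label{eq:PL}
\Pi(x,g(x))\ge\eta\nu(f(x)-f^*),\quad\forall x\in\mathbb X.
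\end{align}
\end{definition}

In the Euclidean case this is the usual inequality $\frac12\|g(x)\|^2\ge\nu(f(x)-f^*)$, whatever $\eta$ is. For other kernels it is a gradient domination condition of the kind introduced in \cite{bbctw}. If $\eta L\le1$, then \eqref{eq:upper} gives $f(S(x,g(x)))\le f(x)-\Pi(x,g(x))$. So the centralized method contracts $f-f^*$ by the factor $1-\eta\nu$, which is our benchmark. For nonconstant $f$ it follows that $\eta\nu\le1$, and that $\nu\le L$ in the Euclidean case.

\subsection{Gradient Estimator}
As in \cite{agarwal,yi}, the zeroth-order algorithm uses the forward differences
\[
\hat\nabla f(x,\delta)=\frac1\delta\sum_{l=1}^p\big(f(x+\delta\mathbf e_l)-f(x)\big)\mathbf e_l.
\]
Under \eqref{eq:upper}, their error need not tend to zero uniformly in $x$ as $\delta\to0$, because $x$ may be close to a kink.

\section{Problem Formulation and Assumptions}\label{sec:prob}
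Agent $i$ holds a cost $f_i:\mathbb X\to\R$, all agents know the kernel, and the problem is
\[
\min_{x\in\mathbb X}\ f(x)=\frac1n\sum_{i=1}^nf_i(x).
\]
We exclude the trivial case of constant $f$.

\begin{assumption}\label{as:net}
The network mixes to accuracy $\rho$ in $\tau$ rounds.
\end{assumption}
\begin{assumption}\label{as:low}
$f^*=\inf_{\mathbb X}f>-\infty$.
\end{assumption}
\begin{assumption}\label{as:up}
Each $f_i$ is upper smooth with constant $L_i$ and slope $g_i$. The global cost $f$ is upper smooth with slope $g=\frac1n\sum_ig_i$ and a constant $L$ such that $0<L\le\bar L:=\frac1n\sum_iL_i$.
\end{assumption}
\begin{assumption}\label{as:PL}
The global cost $f$, with slope $g$, satisfies \eqref{eq:PL} at the stepsize used.
\end{assumption}

The choice $L=\bar L$ is always valid, so the second sentence of Assumption~\ref{as:up} only allows a better constant to be used. We write $\kappa=L/\nu$.

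\begin{remark}
The assumptions of \cite{yi} imply ours, in the Euclidean case with $L=L_i=L_f$. Two examples show how much is gained.

First, let $C\subseteq\R^p$ be any nonempty closed set, and let $g(x)$ be $x$ minus a nearest point of $C$. Then $f=\frac12\dist(\cdot,C)^2$ satisfies \eqref{eq:upper} and \eqref{eq:PL} with $L=\nu=1$. The optimal set can thus be arbitrary. With a Lipschitz gradient it must be connected, since the limit of gradient descent is then a continuous retraction of $\R^p$ onto it.

Second, let $0<t<1/2$, and let $f'$ be odd and continuous, equal to $2x$ on $[0,1]$ and to $x$ on $[1+t,\infty)$, and affine in between. Then $L=2$ and $\nu=1/2$ are valid, while $L_f\ge1/t-1$. So even for the costs treated in \cite{yi,bai,luo}, $\kappa$ can be smaller than the condition numbers used there by an arbitrary factor.
\end{remark}

\section{Distributed First-Order Algorithm}\label{sec:fo}
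\subsection{Algorithm Description}
All agents hold the same iterate $x_k$. Agent $i$ computes $g_{i,k}=g_i(x_k)$, and the agents spend $\tau$ rounds on the update
\begin{subequations}\label{eq:track}
\begin{align}
y_{i,k}&=\sum_{j=1}^n[P_k]_{ij}(y_{j,k-1}+g_{j,k}-g_{j,k-1}),\\
w_{i,k}&=\sum_{j=1}^n[P_k]_{ij}w_{j,k-1},\qquad v_{i,k}=y_{i,k}/w_{i,k},
\end{align}
\end{subequations}
where $P_k$ is $\rho$-mixing. Each $v_{i,k}$ estimates $g(x_k)$, possibly with a large relative error. The agents then adopt the estimate that predicts the largest decrease:
\begin{align}\label{eq:select}
v_k\in\arg\max\{\Pi(x_k,v):v\in\{v_{1,k},\dots,v_{n,k}\}\},\qquad x_{k+1}=S(x_k,v_k).
\end{align}
Ties are broken lexicographically. To find $v_k$, every agent forwards the best vector it has seen for $\tau$ more rounds. In the Euclidean case, $v_k$ is simply the longest estimate.

\begin{algorithm}[t]
\caption{Gradient Tracking with Greedy Selection}\label{alg:fo}
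\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eta$, $\tau$, and a common point $x_0\in\mathbb X$.
\STATE \textbf{Initialize}: $y_{i,-1}=g_{i,-1}=0$ and $w_{i,-1}=1$ for all $i\in[n]$.
\FOR{$k=0,1,\dots$, at every agent $i$,}
\STATE Compute $g_{i,k}=g_i(x_k)$;\label{line:oracle}
\STATE Compute $v_{i,k}$ from \eqref{eq:track}, using $\tau$ rounds;
\STATE Compute $v_k$ and $x_{k+1}$ from \eqref{eq:select}, using $\tau$ rounds.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Recursion \eqref{eq:track} is gradient tracking \cite{next,diging,quli} with push-sum weights \cite{kempe} and repeated mixing. Forwarding an extremum has been used to agree on stepsizes \cite{kuruzov}. The new element of the algorithm is the rule \eqref{eq:select}. Agents need no identifiers and no function values. They store $\cO(1)$ vectors and broadcast one vector and at most one scalar per round. In cases (i) and (ii) of Lemma~\ref{lem:mix}, $w_{i,k}=1$ and the scalar is not needed. Different initial points can be reconciled by one extra forwarding phase.
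\end{remark}

\subsection{Convergence Analysis}
Fix $\sigma\in(0,1/4]$ and choose
\begin{align}\label{eq:par}
0<\eta\le\frac{1-2\sigma}{L},\qquad\rho\le\frac{\sigma^2L}{30\bar L}.
\end{align}
Denote $V_0=f(x_0)-f^*+c_0$, where
\begin{align}\label{eq:c0}
c_0=\sup_{y\in\mathbb X}\Big\{\frac2n\sum_{i=1}^n|g_{i,0}^\top(y-x_0)|-\frac{\sigma}{2\eta}D(y,x_0)\Big\}.
\end{align}
The sum is a maximum of finitely many linear functions of $y-x_0$, so $c_0$ is finite by \eqref{eq:Pi}. In the Euclidean case, $c_0\le4\eta\Gamma^2/\sigma$ with $\Gamma=\frac1n\sum_i\|g_i(x_0)\|$.

The first result does not use the \PL{} condition.

\begin{theorem}\label{thm:sub}
Under Assumptions~\ref{as:net}--\ref{as:up} and \eqref{eq:par}, Algorithm~\ref{alg:fo} satisfies $f(x_k)-f^*\le V_0$ for all $k$, and
\[
\sum_{k=0}^\infty\Pi(x_k,g(x_k))\le\frac{V_0}{1-2\sigma}.
\]
In the Euclidean case, $\min_{k<T}\|g(x_k)\|^2\le4V_0/(\eta T)$ for all $T\ge1$.
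\end{theorem}
\begin{proof}See Appendix~\ref{app:sub}.\end{proof}

With the same parameters, the \PL{} condition gives our main result.

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{as:net}--\ref{as:PL} and \eqref{eq:par}, Algorithm~\ref{alg:fo} satisfies
\begin{align}\label{eq:lin}
f(x_k)-f^*\le q^kV_0,\qquad q=1-(1-2\sigma)\eta\nu,\qquad\forall k\ge0.
\end{align}
In the Euclidean case, $f$ has a minimizer $x^*$ such that
\[
\|x_k-x^*\|\le\frac{2\sqrt{\eta V_0}}{1-\sqrt q}\,q^{k/2},\qquad\forall k\ge0.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lin}.\end{proof}

\begin{remark}\label{rem:cost}
There is no consensus error, $\nu$ is not an input, and \eqref{eq:PL} is needed only where $f\le f^*+V_0$. As $\sigma\to0$, the admissible stepsize tends to $1/L$ and $q$ tends to the centralized factor $1-\eta\nu$, while $\tau$ grows only logarithmically in $1/\sigma$. With $\sigma=1/4$ and $\eta=1/(2L)$, we have $f(x_k)-f^*\le\epsilon V_0$ after $\lceil4\kappa\ln(1/\epsilon)\rceil$ oracle calls per agent. By Lemma~\ref{lem:mix}, for $\epsilon\le1/2$ the number of rounds is
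\begin{align}\label{eq:cost}
\cO\Big(\kappa\sqrt\chi\,\ln\frac{n\bar L}{L}\,\ln\frac1\epsilon\Big)\quad\text{or}\quad
\cO\Big(\kappa\chi\,\ln\frac{n\bar L}{L}\,\ln\frac1\epsilon\Big)
\end{align}
on fixed or time-varying undirected networks, respectively. Taking $L=\bar L=L_f$ recovers the round complexity of \cite{bai}.
\end{remark}

\begin{remark}
The theorem of \cite{yi}, which allows arbitrary initial points, becomes false for its own algorithm under our assumptions. Take two agents with $f_1=f_2=\frac12(|x|-1)^2$, so that $L=\nu=1$. Start from $x_{2,0}=-x_{1,0}$ with zero dual variables. By symmetry, the two iterates remain opposite as long as they are nonzero. For each history of signs, $x_{1,k}$ is a polynomial in $x_{1,0}$ and the three algorithm parameters, and it equals $x_{1,0}$ at stepsize zero. So for almost every choice of these four numbers the iterates never vanish, and the cost at their average is $1/2$ forever.
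\end{remark}

\begin{remark}
If a fixed spanning tree is available, sums can be computed exactly and any centralized method can be simulated. Like \cite{yi,bai}, we are concerned with algorithms that do not rely on such a tree. In cases (ii) and (iii) of Lemma~\ref{lem:mix}, none need exist.
\end{remark}

\section{Distributed Zeroth-Order Algorithm}\label{sec:zo}
\subsection{Algorithm Description}
In this section the kernel is Euclidean, the graph sequence is deterministic, and agents can evaluate only their costs. To avoid kinks, we take differences at a random nearby point, an idea used for convex functions in \cite{lsv}. Choose any $r_0>0$ and set
\begin{align}\label{eq:zopar}
r_k=2^{-k}r_0,\qquad\gamma_k=\frac{2^{-k}}{400},\qquad\delta_k=\frac{\gamma_kr_k}{n^2p^{3/2}}.
\end{align}
The shifts $u_k$ in Algorithm~\ref{alg:zo} are independent across iterations and are generated from a seed shared by the agents.

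\begin{algorithm}[t]
\caption{Zeroth-Order Tracking with Greedy Selection}\label{alg:zo}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:fo} with line~\ref{line:oracle} replaced by the next two lines.
\STATE Draw the common shift $u_k$ uniformly from $[-r_k/\sqrt p,\,r_k/\sqrt p]^p$;
\STATE Set $g_{i,k}=\hat\nabla f_i(x_k+u_k,\delta_k)$, using $p+1$ values of $f_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm:zo}
Let Assumptions~\ref{as:net}--\ref{as:PL} hold in the Euclidean case, with $L_i=L$ for all $i$ and $\rho\le1/480$. There is an absolute constant $C$ such that Algorithm~\ref{alg:zo} with $\eta=1/(4L)$ satisfies, for all $k\ge0$,
\[
\E[f(x_k)-f^*]\le C\Big(1-\frac1{32\kappa}\Big)^k\Big(n^2\big(f(x_0)-f^*+Lr_0^2\big)+\frac{\Gamma^2}{L}\Big).
\]
It suffices that \eqref{eq:PL} hold for almost every $x$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:zo}.\end{proof}

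\begin{remark}
The number of samples per iteration is the same as in \cite{yi}, and $\nu$ is again not used. The costs no longer have to be differentiable. On the other hand, the algorithm of \cite{yi} is deterministic and ours is not.
\end{remark}

\section{Lower Bounds}\label{sec:low}
We work in the Euclidean case with $x_0=0$ and use the usual notion of a \emph{zero-respecting} algorithm \cite{carmon,yuan}. Each agent has a set of known coordinates, initially empty, and may query and output only points supported on this set. A query adds the support of the returned gradient to the set, and a communication round adds the sets of the neighbors. Message sizes and the number of queries between rounds are unlimited. This class contains Algorithm~\ref{alg:fo} and the linear-span algorithms of \cite{scaman,bai}.

\begin{theorem}\label{thm:low}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\kappa=L/\nu\ge\kappa_0$, $\epsilon\in(0,1/4)$, and let $m\ge1$ be an integer. Consider either of two settings:
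\begin{enumerate}
\item[(i)] $\chi=48m^2$, $n=m(2^h-1)$ for an integer $h\ge\max\{3,\log_2m\}$, and $\Lambda=\sqrt\chi\ln n$;
\item[(ii)] $\chi=12m$, $n\ge16m^2$, and $\Lambda=\chi\ln n$.
\end{enumerate}
Then there are a network as in the corresponding case of Lemma~\ref{lem:mix}, a dimension $p$, and $C^\infty$ costs satisfying Assumptions~\ref{as:low}--\ref{as:PL} with $L_i=L$ and $\Gamma=\|\nabla f(0)\|$, on which every zero-respecting algorithm needs at least
\[
c\,\kappa\Lambda\ln(1/\epsilon)
\]
rounds before any agent can output $x$ with $f(x)-f^*\le\epsilon(f(0)-f^*)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:low}.\end{proof}

\begin{remark}
For these instances and the parameters of Remark~\ref{rem:cost}, \eqref{eq:gradbound} gives $V_0\le17(f(0)-f^*)$. Both bounds in \eqref{eq:cost} are therefore attained up to absolute constants. The factor $\ln n$ arises because concave terms of any size can be given to two remote agents. We do not claim that it is necessary when the local gradients are $L$-Lipschitz, and we make no optimality claim for directed networks.

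The hard function combines the gates of \cite{carmon} with the geometric scaling of \cite{yue}. Splitting a chain between remote agents is taken from \cite{scaman,bai}, and slowing information down by changing the graph from \cite{kovalev}. A related lower bound for convex costs with nonuniform regularity is proved in \cite{yarmoshik}.
\end{remark}

\section{Conclusions}\label{sec:con}
An upper bound on curvature, which is all that centralized gradient descent needs, also gives linear convergence over a network under the \PL{} condition. The price is a number of rounds per step of the order of the mixing time, and on the undirected networks of Theorem~\ref{thm:low} this price cannot be lowered. It remains open whether the forwarding phase can be avoided, and whether the results extend to stochastic oracles and to general constraint sets.

\begin{thebibliography}{99}
\bibitem{extra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``EXTRA: An exact first-order algorithm for decentralized consensus optimization,'' \emph{SIAM J. Optim.}, 2015.
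\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, 2017.
\bibitem{quli} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2018.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{ICML}, 2017.
\bibitem{polyak} B. T. Polyak, ``Gradient methods for minimizing functionals,'' \emph{Zh. Vychisl. Mat. Mat. Fiz.}, 1963.
\bibitem{karimi} H. Karimi, J. Nutini, and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
\bibitem{yi} X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, ``Linear convergence of first- and zeroth-order primal--dual algorithms for distributed nonconvex optimization,'' \emph{IEEE Trans. Autom. Control}, 2022; arXiv preprint, 2019.
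\bibitem{xin} R. Xin, U. A. Khan, and S. Kar, ``An improved convergence analysis for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans. Signal Process.}, 2021.
\bibitem{suda} S. A. Alghunaim and K. Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans. Signal Process.}, 2022.
\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, ``Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization,'' in \emph{NeurIPS}, 2022.
\bibitem{yue} P. Yue, C. Fang, and Z. Lin, ``On the lower bound of minimizing Polyak--{\L}ojasiewicz functions,'' in \emph{COLT}, 2023.
\bibitem{bai} Y. Bai, Y. Liu, and L. Luo, ``On the complexity of finite-sum smooth optimization under the Polyak--{\L}ojasiewicz condition,'' in \emph{ICML}, 2024; arXiv:2402.02569.
\bibitem{luo} L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye, ``On the complexity of decentralized smooth nonconvex finite-sum optimization,'' arXiv:2210.13931, revised version.
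\bibitem{tang} Y. Tang, J. Zhang, and N. Li, ``Distributed zero-order algorithms for nonconvex multiagent optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, 2021.
\bibitem{bbt} H. H. Bauschke, J. Bolte, and M. Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Math. Oper. Res.}, 2017.
\bibitem{lfn} H. Lu, R. M. Freund, and Y. Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, 2018.
\bibitem{bbctw} H. H. Bauschke, J. Bolte, J. Chen, M. Teboulle, and X. Wang, ``On linear convergence of non-Euclidean gradient methods without strong convexity and Lipschitz gradient continuity,'' \emph{J. Optim. Theory Appl.}, 2019.
\bibitem{mairal} J. Mairal, ``Incremental majorization-minimization optimization with application to large-scale machine learning,'' \emph{SIAM J. Optim.}, 2015.
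\bibitem{latafat} P. Latafat, A. Themelis, M. Ahookhosh, and P. Patrinos, ``Bregman Finito/MISO for nonconvex regularized finite sum minimization without Lipschitz gradient continuity,'' \emph{SIAM J. Optim.}, 2022.
\bibitem{khatana} V. Khatana and M. V. Salapaka, ``Distributed difference of convex optimization,'' \emph{IEEE Control Syst. Lett.}, 2024.
\bibitem{qiu} J. Qiu, Z. Zeng, L. Mei, and J. Zhang, ``A new kernel regularity condition for distributed mirror descent: Broader coverage and simpler analysis,'' arXiv preprint, 2026.
\bibitem{agarwal} A. Agarwal, O. Dekel, and L. Xiao, ``Optimal algorithms for online convex optimization with multi-point bandit feedback,'' in \emph{COLT}, 2010.
\bibitem{next} P. Di Lorenzo and G. Scutari, ``NEXT: In-network nonconvex optimization,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2016.
\bibitem{kempe} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{FOCS}, 2003.
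\bibitem{kuruzov} I. Kuruzov, G. Scutari, and A. Gasnikov, ``Achieving linear convergence with parameter-free algorithms in decentralized optimization,'' in \emph{NeurIPS}, 2024.
\bibitem{lsv} Y. T. Lee, A. Sidford, and S. S. Vempala, ``Efficient convex optimization with membership oracles,'' in \emph{COLT}, 2018.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, 2020.
\bibitem{kovalev} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik, ``Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks,'' in \emph{NeurIPS}, 2021.
\bibitem{yarmoshik} D. Yarmoshik and M. Klimenko, ``A communication complexity lower bound for nonuniformly convex consensus optimization,'' arXiv:2606.12675, 2026.
\bibitem{dgn} O. Devolder, F. Glineur, and Y. Nesterov, ``First-order methods of smooth convex optimization with inexact oracle,'' \emph{Math. Program.}, 2014.
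\end{thebibliography}

\appendix
\subsection{Useful Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:mix}]
(i) Let $\cL$ be the Laplacian. The scaled Chebyshev polynomial of degree $\tau$ equals $1$ at $0$, and on $[\lambda/\chi,\lambda]$ its modulus is at most $2(\frac{\sqrt\chi-1}{\sqrt\chi+1})^\tau\le2e^{-2\tau/\sqrt\chi}$. (If $\chi=1$, use $1-t/\lambda$.) Its value $P$ at $\cL$ can be applied in $\tau$ rounds, has unit column sums, and satisfies $\|P-\frac1n\one\one^\top\|\le\rho/n$. The spectral norm bounds every entry, so $P$ is $\rho$-mixing with $\pi=\one/n$.

(ii) The product $P$ of the $\tau$ matrices $I-\cL/\lambda$ satisfies $\|P-\frac1n\one\one^\top\|\le(1-1/\chi)^\tau\le\rho/n$. Conclude as in (i).

(iii) Let each agent split its vector equally among itself and its out-neighbors. In $Q$ rounds, the set reached from a given agent grows unless it is $[n]$. So the product over $nQ$ rounds is column stochastic with entries at least $a=n^{-nQ}$, and it contracts zero-sum vectors by the factor $1-a$ in $\ell_1$. A product of $m$ such blocks has entries at least $a$, and its columns differ by at most $2(1-a)^m$ in $\ell_1$. Take its first column as $\pi$, and $m$ so large that $2(1-a)^m\le\rho a$.
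\end{proof}

The next lemma holds for arbitrary input vectors $g_{j,k}$. Denote $\bar g_k=\frac1n\sum_jg_{j,k}$.

\begin{lemma}\label{lem:track}
In \eqref{eq:track}, $w_{i,k}>0$ and $\bar g_k$ is a convex combination of $v_{1,k},\dots,v_{n,k}$. For each $i$ and $k$, there are scalars $\varepsilon_{js}$ such that
\begin{align}\label{eq:rep}
v_{i,k}=\bar g_k+\frac1n\sum_{j=1}^n\sum_{s=0}^k\varepsilon_{js}(g_{j,s}-g_{j,s-1}),\qquad
|\varepsilon_{js}|\le\frac{2\rho^{k-s+1}}{1-\rho}.
\end{align}
\end{lemma}
\begin{proof}
The matrices $P_k$ are positive with unit column sums. Hence $w_{i,k}>0$, $\sum_iw_{i,k}=n$, and $\sum_iy_{i,k}=n\bar g_k$, so that $\bar g_k=\sum_i(w_{i,k}/n)v_{i,k}$.

If $P$ is $\rho$-mixing and $\one^\top u=0$, then
\[
|[Pu]_i|=\Big|\sum_j(P_{ij}-\pi_i)u_j\Big|\le\rho\pi_i\|u\|_1.
\]
In particular $\|Pu\|_1\le\rho\|u\|_1$, and $Pu$ again has zero sum. Write $w_s$ for the vector with entries $w_{i,s}$. Unrolling \eqref{eq:track} gives the identity in \eqref{eq:rep} with
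\[
\varepsilon_{js}=\frac{n[P_k\cdots P_s]_{ij}}{w_{i,k}}-1=\frac{n}{w_{i,k}}\big[P_k\cdots P_s(\mathbf e_j-w_{s-1}/n)\big]_i.
\]
The vector $\mathbf e_j-w_{s-1}/n$ has zero sum and $\ell_1$ norm at most $2$. If $\pi$ is the vector associated with $P_k$, the last bracket therefore has modulus at most $2\rho^{k-s+1}\pi_i$. Finally, $w_{i,k}\ge n(1-\rho)\pi_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}\label{app:sub}
All three upper bounds rest on the following lemma. It allows inexact upper models in the spirit of \cite{dgn}. As in \cite{mairal,latafat}, the Lyapunov function is the minimum of an upper model of $f$. The point here is that the model remains above $f$ although it is built from inexact averages.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{as:net} and \eqref{eq:par} hold, where $L_j\ge0$ and $0<L\le\bar L$. Run \eqref{eq:track}--\eqref{eq:select} with any vectors $g_{j,k}$. Suppose that for some numbers $\xi_{j,k}\ge0$, the affine functions
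\[
a_{j,k}(y)=f_j(x_k)+\xi_{j,k}+g_{j,k}^\top(y-x_k),\qquad a_k=\frac1n\sum_ja_{j,k},
\]
satisfy, for all $j$ and $k\ge0$,
\begin{align}\label{eq:models}
f_j\le a_{j,k}+L_jD(\cdot,x_k),\qquad f\le a_k+LD(\cdot,x_k).
\end{align}
Put $\xi_k=\frac1n\sum_j\xi_{j,k}$. Then there are numbers $U_k\ge f(x_k)$ with $U_0=f(x_0)+\xi_0+c_0$ and
\begin{align}\label{eq:key}
U_{k+1}\le U_k-(1-2\sigma)\big(U_k-f(x_k)+\Pi(x_k,v_k)\big)+\xi_k.
\end{align}
Moreover, $\Pi(x_k,v_k)\ge\Pi(x_k,\bar g_k)$.
\end{lemma}
\begin{proof}
The last claim follows from Lemma~\ref{lem:track}, the convexity of $\Pi(x_k,\cdot)$, and \eqref{eq:select}. Denote
\[
\theta=1-\sigma,\qquad\ell=\frac\theta\eta,\qquad B=\frac{3\bar L}{\sigma L},\qquad D_k=D(\cdot,x_k).
\]
By \eqref{eq:par}, $\ell-L\ge\sigma/\eta\ge\sigma L$ and $\rho\le\sigma/(10B)\le1/480$.

(i) \emph{The global slack controls the local linearization errors.} For $k\ge0$, define functions on $\mathbb X$ by
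\[
G_k=a_k+\ell D_k-f,\qquad A_k=\frac1n\sum_j|a_{j,k}-f_j|.
\]
The second inequality in \eqref{eq:models} gives
\begin{align}\label{eq:G}
G_k\ge\frac\sigma\eta D_k\ge\sigma LD_k\ge0.
\end{align}
The first gives $|a_{j,k}-f_j|\le a_{j,k}-f_j+2L_jD_k$. Averaging over $j$ and using \eqref{eq:G}, we get
\begin{align}\label{eq:A}
A_k\le G_k+2\bar LD_k\le BG_k.
\end{align}

(ii) \emph{The tracking error as an affine function.} Let $a_{j,-1}$ be the constant $f_j(x_0)+\xi_{j,0}$, whose slope is $g_{j,-1}=0$. Define $A_{-1}$ by the same formula as $A_k$, and set
\[
H_0=A_{-1},\qquad H_{k+1}=\rho H_k+A_k.
\]
Thus $H_k=\sum_{s=0}^k\rho^{k-s}A_{s-1}\ge0$. With the scalars in \eqref{eq:rep} for the agent selected at iteration $k$, put
\[
E_k=\frac1n\sum_{j=1}^n\sum_{s=0}^k\varepsilon_{js}(a_{j,s}-a_{j,s-1}).
\]
This function is affine with slope $v_k-\bar g_k$. Since $|a_{j,s}-a_{j,s-1}|\le|a_{j,s}-f_j|+|a_{j,s-1}-f_j|$,
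\begin{align}\label{eq:E}
|E_k|\le\frac{2\rho}{1-\rho}(H_{k+1}+H_k)\le\frac{5\rho}2(H_k+A_k)\le\frac{\sigma}{4B}(H_k+A_k).
\end{align}

(iii) \emph{The model.} Starting from the stated $U_0$, define
\begin{align}
U_{k+1}&=\sigma U_k+\theta\big(f(x_k)+\xi_k+E_k(x_k)-\Pi(x_k,v_k)\big),\label{eq:U}\\
R_k&=U_k+\ell D_k-f.\nonumber
\end{align}
The function $a_k+E_k$ has slope $v_k$ and the value $f(x_k)+\xi_k+E_k(x_k)$ at $x_k$. By \eqref{eq:three} and \eqref{eq:Pi},
\[
\ell D_k(y)+\theta v_k^\top(y-x_k)=\ell D_{k+1}(y)-\theta\Pi(x_k,v_k).
\]
It follows that
\begin{align}\label{eq:R}
R_{k+1}=\sigma U_k+\theta(a_k+E_k)+\ell D_k-f=\sigma R_k+\theta(G_k+E_k).
\end{align}

(iv) \emph{The invariant.} We show by induction that
\begin{align}\label{eq:inv}
H_k\le2BR_k\quad\text{on }\mathbb X.
\end{align}
Let $\zeta(y)=\frac1n\sum_j|g_{j,0}^\top(y-x_0)|$. By \eqref{eq:c0} and \eqref{eq:G}, $c_0\ge2\zeta-G_0/2$. Hence $R_0\ge G_0+c_0-\zeta\ge G_0/2+\zeta$. Also $H_0\le A_0+\zeta\le BG_0+\zeta$. This proves \eqref{eq:inv} for $k=0$.

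Suppose that \eqref{eq:inv} holds for $k$. Then $R_k\ge0$, and \eqref{eq:A} and \eqref{eq:E} give
\begin{align}\label{eq:E2}
|E_k|\le\frac\sigma2R_k+\frac\sigma4G_k.
\end{align}
Inserting this in \eqref{eq:R} yields
\[
R_{k+1}\ge\frac\sigma2R_k+\Big(1-\frac{5\sigma}4\Big)G_k\ge\frac\sigma2R_k+\frac12G_k.
\]
So $2BR_{k+1}\ge\frac\sigma2H_k+A_k\ge H_{k+1}$, because $\rho\le\sigma/2$.

(v) \emph{Descent.} By \eqref{eq:inv}, $U_k-f(x_k)=R_k(x_k)\ge0$. Since $G_k(x_k)=\xi_k$, evaluating \eqref{eq:E2} at $x_k$ and inserting the result in \eqref{eq:U} gives
\[
U_{k+1}\le U_k-\Big(1-\frac{3\sigma}2\Big)(U_k-f(x_k))-\theta\Pi(x_k,v_k)+\Big(1-\frac{3\sigma}4\Big)\xi_k.
\]
This implies \eqref{eq:key}.
\end{proof}

For Algorithm~\ref{alg:fo}, Assumption~\ref{as:up} gives \eqref{eq:models} with $\xi_{j,k}=0$, and $\bar g_k=g(x_k)$. Put $V_k=U_k-f^*$, which agrees with the earlier definition of $V_0$. By Lemma~\ref{lem:key},
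\[
0\le f(x_k)-f^*\le V_k,\qquad V_{k+1}\le V_k-(1-2\sigma)\Pi(x_k,g(x_k)).
\]
Summing over $k$ proves Theorem~\ref{thm:sub}. The Euclidean statement follows from $\Pi(x,u)=\frac\eta2\|u\|^2$ and $1-2\sigma\ge1/2$.

\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:lin}
By Lemma~\ref{lem:key}, \eqref{eq:PL}, and $\eta\nu\le1$,
\[
U_k-f(x_k)+\Pi(x_k,v_k)\ge U_k-f(x_k)+\eta\nu(f(x_k)-f^*)\ge\eta\nu V_k.
\]
So \eqref{eq:key} gives $V_{k+1}\le qV_k$, and \eqref{eq:lin} follows.

In the Euclidean case, \eqref{eq:key} also gives
\[
\|x_{k+1}-x_k\|^2=2\eta\Pi(x_k,v_k)\le4\eta(V_k-V_{k+1})\le4\eta q^kV_0.
\]
Summing the step lengths shows that $x_k$ converges to a point $x^*$ at the stated rate. By \eqref{eq:upper}, $\frac L2\|\cdot\|^2-f$ has a subgradient everywhere, so it is convex. Hence $f$ is continuous and $f(x^*)=f^*$.

\subsection{Proof of Theorem~\ref{thm:zo}}\label{app:zo}
Fix $k$, condition on $u_0,\dots,u_{k-1}$, and drop the index $k$ from $x_k,u_k,r_k,\gamma_k,\delta_k$. Denote
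\[
z=x+u,\qquad\Delta=f(x)-f^*,\qquad R=\sqrt{4r^2+\Delta/L},\qquad K=6nLR.
\]
Note that $\|u\|\le r$ and $\delta\le r/\sqrt p$.

(i) \emph{A local bound on the slopes.} Let
\[
h_j(y)=f_j(x)+g_j(x)^\top(y-x)+\frac L2\|y-x\|^2-f_j(y).
\]
By \eqref{eq:upper}, $h_j$ is nonnegative and convex, and $s_j(y)=g_j(x)+L(y-x)-g_j(y)$ is a subgradient at $y$. Summing over the agents and using $f(y)\ge f^*$ and \eqref{eq:gradbound}, we get
\[
h_j(y)\le\sum_ih_i(y)\le n(2\Delta+L\|y-x\|^2).
\]
If $\|y-x\|\le2r\le R$ and $e$ is a unit vector, then $R\,s_j(y)^\top e\le h_j(y+Re)\le6nLR^2$. Hence
\begin{align}\label{eq:K}
\|s_j(y)\|\le K\quad\text{whenever }\|y-x\|\le2r.
\end{align}

(ii) \emph{The estimation error.} Let $b_j=g_{j,k}-g_j(z)$ and $\beta=\frac1n\sum_j\|b_j\|^2$. The $l$-th coordinate of $b_j$ is $L\delta/2-d_l$, where
\[
d_l=\frac{h_j(z+\delta\mathbf e_l)-h_j(z)}{\delta}-[s_j(z)]_l.
\]
Convexity and \eqref{eq:K} give $0\le d_l\le[s_j(z+\delta\mathbf e_l)-s_j(z)]_l\le2K$. Integrate this difference of slopes over the $l$-th coordinate of $u$, which ranges over an interval of length $2r/\sqrt p$. Everything cancels except two integrals over intervals of length $\delta$, which total at most $2K\delta$. Therefore $\E d_l\le K\delta\sqrt p/r$ and $\E d_l^2\le2K^2\delta\sqrt p/r$. By \eqref{eq:zopar},
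\begin{align}\label{eq:beta}
\E\beta\le\frac{pL^2\delta^2}4+\frac{2K^2\delta p^{3/2}}r\le\frac{L^2r^2}4+72\gamma L^2R^2.
\end{align}

(iii) \emph{Upper models at $x$.} We have $h_j(y)\ge s_j(z)^\top(y-z)\ge s_j(z)^\top(y-x)-Kr$, and $g_j(x)-s_j(z)=g_{j,k}-b_j-Lu$. Hence
\begin{align*}
f_j(y)&\le f_j(x)+Kr+(g_{j,k}-b_j-Lu)^\top(y-x)+\frac L2\|y-x\|^2\\
&\le f_j(x)+\xi_{j,k}+g_{j,k}^\top(y-x)+L\|y-x\|^2,
\end{align*}
where $\xi_{j,k}=Kr+\|b_j\|^2/L+Lr^2$ and the second step is Young's inequality. So Lemma~\ref{lem:key} applies on every sample path, with $\sigma=1/4$ and with $2L$ in place of $L$ and of each $L_j$. Let $V_k=U_k-f^*\ge\Delta$ refer to this application.

(iv) \emph{The recursion.} By \eqref{eq:upper} and \eqref{eq:PL} at $z$, and $\nu\le L$, almost surely
\[
\Delta\le f(z)-f^*+\frac{\|g(z)\|^2}{2L}+Lr^2\le\frac{\|g(z)\|^2}\nu+Lr^2.
\]
This is the only use of \eqref{eq:PL}, and $z$ has a density. Consequently,
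\[
\|\bar g_k\|^2\ge\frac12\|g(z)\|^2-\beta\ge\frac\nu2(\Delta-Lr^2)-\beta.
\]
Since $\Pi(x,v_k)\ge\|\bar g_k\|^2/(8L)$, inequality \eqref{eq:key} yields
\[
V_{k+1}\le\hat qV_k+Kr+\frac{17\beta}{16L}+\frac{33}{32}Lr^2,\qquad\hat q=1-\frac1{32\kappa}.
\]
Now use $Kr\le\gamma LR^2+9n^2Lr^2/\gamma$, \eqref{eq:beta}, $LR^2=\Delta+4Lr^2$, and $\gamma\le1/400$. The last three terms have conditional expectation at most $78\gamma\Delta+10n^2Lr^2/\gamma$. Taking total expectations gives
\[
\E V_{k+1}\le(\hat q+78\gamma_k)\E V_k+4000\,n^2Lr_0^2\,2^{-k}.
\]
It follows that
\[
\E V_k\le\hat q^k\prod_{s\ge0}\Big(1+\frac{78\gamma_s}{\hat q}\Big)\Big(\E V_0+4000\,n^2Lr_0^2\sum_{s\ge0}2^{-s}\hat q^{-s-1}\Big).
\]
As $\hat q\ge31/32$, the product and the series are bounded by absolute constants.

Finally, at $k=0$ we have $V_0=\Delta+\xi_0+c_0$, with $c_0\le\frac4L(\frac1n\sum_j\|g_{j,0}\|)^2$ and $\|g_{j,0}\|\le\|g_j(x_0)\|+Lr_0+K+\|b_j\|$. With \eqref{eq:beta}, this gives $\E V_0=\cO(n^2(f(x_0)-f^*+Lr_0^2)+\Gamma^2/L)$, which completes the proof.

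\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Divide the rounds into consecutive phases of $d$ rounds each, numbered from $1$. We say that a network has \emph{delay} $d$ if no message can be relayed from agent $1$ to agent $2$ within an odd phase, or from agent $2$ to agent $1$ within an even phase. The theorem follows by combining the next two lemmas.

\begin{lemma}
In each setting of Theorem~\ref{thm:low}, there is a network of the required type with delay $d=\Omega(\Lambda)$.
\end{lemma}
\begin{proof}
(i) Arrange the agents in layers $t=0,\dots,mh-1$ of sizes $N_t=2^{\lfloor t/m\rfloor}$. Join every agent of layer $t$ to every agent of layer $t+1$ with weight $1/N_{t+1}$. All weighted degrees lie in $[1/2,2]$, so the eigenvalues of $\cL$ are at most $4$. A zero-sum vector supported on one layer is an eigenvector, with eigenvalue equal to the degree in that layer.

The orthogonal complement of these vectors consists of the vectors $u$ that take a constant value $u_t$ on each layer. For them, $u^\top\cL u=\sum_tN_t(u_{t+1}-u_t)^2$, and
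\[
\sqrt{N_t}\,|u_t-u_{mh-1}|\le\sum_{s=t}^{mh-2}2^{-\lfloor(s-t)/m\rfloor/2}\sqrt{N_s}\,|u_{s+1}-u_s|.
\]
Since $\sum_{j\ge0}2^{-\lfloor j/m\rfloor/2}=(2+\sqrt2)m$, Young's convolution inequality gives $\|u-u_{mh-1}\one\|^2\le12m^2u^\top\cL u$. So the nonzero eigenvalues lie in $[1/(12m^2),4]$. Place agents $1$ and $2$ in the first and last layers. The delay is $d=mh-2\ge mh/3$, and $h\ge\frac12\log_2n$.

(ii) Let $d=\lfloor m\ln(n/(4m))\rfloor\ge\frac m4\ln n$. In an odd phase, choose nested sets $\{1\}=Z_0\subset\dots\subset Z_d$ that avoid agent $2$, with $|Z_{t+1}|=|Z_t|+\lceil|Z_t|/m\rceil$. This is possible because $|Z_t|+m\le(1+1/m)^t(1+m)\le2me^{d/m}\le n/2$ for $t\le d$. In an even phase, exchange the roles of agents $1$ and $2$.

In round $t+1$ of the phase, use complete graphs on $Z_t$ and on its complement, with weights $1/|Z_t|$ and $1/(n-|Z_t|)$. Add a matching of $Z_{t+1}\setminus Z_t$ into $Z_t$ with unit weights. A message that starts in $Z_0$ is still in $Z_t$ after $t$ rounds, so the network has delay $d$.

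The Laplacian is the sum of an orthogonal projection and the Laplacian of a matching, so its eigenvalues are at most $3$. Given $u\in\R^n$, let $\mu_1,\mu_2$ be its means on $Z_t$ and on the complement, and let $u'$ be $u$ with these means subtracted. Then $u^\top\cL u=\|u'\|^2+\sum(u_i-u_j)^2$, where the sum runs over the matching. Each matched pair satisfies $(\mu_1-\mu_2)^2\le3((u_i')^2+(u_i-u_j)^2+(u_j')^2)$. Summing over the pairs gives $|Z_t|(\mu_1-\mu_2)^2\le3m\,u^\top\cL u$. Hence
\[
\|u-\mu_2\one\|^2=\|u'\|^2+|Z_t|(\mu_1-\mu_2)^2\le4m\,u^\top\cL u,
\]
and the nonzero eigenvalues lie in $[1/(4m),3]$.
\end{proof}

\begin{lemma}
Let $\kappa\ge\kappa_0$ and $\epsilon\in(0,1/4)$. There are costs as in Theorem~\ref{thm:low} that require $\Omega(d\kappa\ln(1/\epsilon))$ rounds on every network with delay $d$.
\end{lemma}
\begin{proof}
Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/2,\infty)$. Fix a $C^\infty$ function $\omega$ with $\omega(y)=y$ on $[-2,2]$, $0\le\omega'\le1$, and $\omega'=0$ outside $[-3,3]$. Then $|\omega(y)|\le\min\{|y|,3\}$. For a real number $N\ge4$, chosen below, let
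\[
M=\Big\lfloor\frac N4\log_2\frac1\epsilon\Big\rfloor,\qquad p=2M,\qquad b_t=(1-1/N)^{t/2}.
\]
For $x\in\R^p$, write $y_t=[x]_t/b_t$ and $y_0=1$, and define
\[
F(x)=\sum_{t=1}^pb_t^2\phi_t,\qquad\phi_t=\frac{y_t^2}2+\frac72-\psi(y_{t-1})\big(3+\omega(y_t)\big).
\]
We have $\frac12(|y_t|-1)^2\le\phi_t\le\frac12y_t^2+\frac72$, and $F=0$ when all $y_t=1$. So $\min F=0$.

(i) \emph{The \PL{} condition.} The $t$-th partial derivative of $F$ is $b_te_t$, where
\[
e_t=y_t-\psi(y_{t-1})\omega'(y_t)-\alpha_t,\qquad\alpha_t=(1-1/N)\psi'(y_t)\big(3+\omega(y_{t+1})\big),
\]
with $\alpha_p=0$. Here $\alpha_t\ge0$, and $\alpha_t=0$ unless $0<y_t<1/2$. If $|y_t|>2$, then $|e_t|\ge|y_t|/2$. Thus $\phi_t\le2e_t^2+11/2$ for every $t$.

Let $t^*$ be the first index with $y_{t^*}<1/2$. For $t<t^*$, or for all $t$ if there is no such index, we have $\psi(y_{t-1})=1$ and $\alpha_t=0$. Then $\phi_t=e_t^2/2$ if $y_t\le2$, and $\phi_t\le y_t^2/2\le2e_t^2$ otherwise. If $t^*$ exists, then $\psi(y_{t^*-1})=1$ gives $e_{t^*}\le-1/2$, and so
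\[
\sum_{t\ge t^*}b_t^2\le Nb_{t^*}^2\le4N\|\nabla F\|^2.
\]
In all cases, $F\le(2+22N)\|\nabla F\|^2\le23N\|\nabla F\|^2$.

(ii) \emph{The local costs.} Let $J_1$ and $J_2$ be the sums of the terms $-b_t^2\psi(y_{t-1})(3+\omega(y_t))$ over odd and even $t$, respectively. The terms within each sum involve disjoint coordinates, and $b_t\le b_{t-1}$. So $\|\nabla^2J_i\|\le C_1$ for an absolute constant $C_1$. Define
\[
F_i(x)=\frac{1+2C_1}2\|x\|^2+\frac72\sum_{t=1}^pb_t^2+
\begin{cases}n\big(J_i(x)-\frac{C_1}2\|x\|^2\big),&i\in\{1,2\},\\0,&\text{otherwise.}\end{cases}
\]
The average of the $F_i$ is $F$, and the last term is concave. Hence each $f_i=LF_i/(1+2C_1)$ is upper smooth with constant $L$. Choose $N=\kappa/(46(1+2C_1))$ and $\kappa_0=184(1+2C_1)$. By (i), $f$ satisfies the \PL{} condition with constant $\nu$. Only $f_1$ has a nonzero gradient at $0$, so $\Gamma=\|\nabla f(0)\|$.

(iii) \emph{Counting rounds.} Say that agent $1$ owns the odd indices and agent $2$ the even ones. Since $\psi(0)=\psi'(0)=0$, a query supported on $[t-1]$ returns a gradient supported on $[t]$, and on $[t-1]$ unless the querying agent owns $t$. Count each query as part of the phase of the next round.

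Suppose that all known coordinates lie in $[t-1]$ when phase $t$ begins. During the phase, coordinate $t$ can originate only at its owner, and it cannot reach the owner of $t+1$. So all known coordinates stay in $[t]$. By induction, after fewer than $(M-1)d$ rounds every output $x$ is supported on $[M-1]$. For such $x$, we have $\phi_t=7/2$ for all $t>M$. Since $F(0)\le7\sum_{t\le M}b_t^2$ and $(1-1/N)^N\ge1/4$,
\[
F(x)\ge\frac72\Big(1-\frac1N\Big)^M\sum_{t=1}^Mb_t^2\ge\frac{4^{-M/N}}2F(0)\ge\frac{\sqrt\epsilon}2F(0)>\epsilon F(0).
\]
At least $(M-1)d$ rounds are therefore needed. Finally, $\frac N4\log_2(1/\epsilon)>2$ implies $M-1\ge\frac N{12}\log_2(1/\epsilon)$.
\end{proof}

\end{document}
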